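\documentclass[a4paper,12pt]{article}

\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sB}{\mathscr B}
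\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\sP}{\mathscr P}
\newcommand{\sS}{\mathscr S}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Real}{Re}

\title{\bf Optimal worst-case approximation\\ by moment bodies and spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Moment bodies of size $n$ are the linear images of the set of $n$-by-$n$ density matrices. Diagonal
data give the polytopes with at most $n$ vertices, whereas full matrices carry of the order of $n^2$
parameters. We prove that these additional parameters do not improve the worst-case rate of
approximation. In each fixed dimension $m\ge2$, the largest Hausdorff distance from a convex subset of
the unit ball to the moment bodies of size $n$ is of order $n^{-2/(m-1)}$, the classical rate for
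polytopes. The same rate is optimal for spectrahedra without lifting variables, in Hausdorff distance
and in volume. Likewise, $n^{-2/d}$ is the optimal rate, in every $L^q$ norm, for approximating
Lipschitz convex functions on a $d$-dimensional cube by the largest eigenvalue of an affine pencil of
size $n$. This closes a gap of a factor two in the exponent left by O'Reilly and Chandrasekaran. These
results come from a stability property of vertices: if a polytope has $N$ well separated vertices on a
paraboloid, every sufficiently close moment body has size almost $N$. The proof follows a
log-determinant entropy along a heat flow of Gram matrices.
\end{abstract}

\section{Introduction}

Linear matrix inequalities describe many more convex sets than linear inequalities do
\cite{bpt13,hv07}. A single matrix of small size defines a Euclidean ball, which no polyhedron can
represent. This expressive power has a price, since working with a matrix of size $n$ typically requires
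eigenvalue computations of cost $n^3$. When modeling a convex set, it is therefore important to know
which size is needed for a given accuracy, and whether it is smaller than for a polyhedral model.

We study this question for moment bodies, the linear images of the set of trace-one positive
semidefinite matrices. Henrion \cite{h25} shows that membership in a moment body can be tested by
maximizing entropy, at the cost of one eigenvalue decomposition per iteration. He also notes that some
simple convex sets, such as the elliptope, are not moment bodies. Every compact convex set is
nevertheless a limit of moment bodies, because polytopes are moment bodies with diagonal data. By the
theorems of Dudley \cite{d74} and Bronshtein and Ivanov \cite{bi75}, polytopes with $n$ facets or $n$
vertices approximate every convex subset of the unit ball of $\R^m$ with error $O(n^{-2/(m-1)})$. Full
symmetric matrices have of the order of $n^2$ entries instead of $n$, so a count of parameters leaves
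room for the square of this error.

The problem was raised by Soh and Chandrasekaran \cite{sc21}, who fit moment bodies to support function
measurements. O'Reilly and Chandrasekaran \cite{oc23} studied it for functions. They approximate
Lipschitz convex functions of $d$ variables by the largest eigenvalue of an affine pencil of size $n$,
and they show that the polyhedral exponent $2/d$ is optimal when the pencil has diagonal blocks of
bounded size. For full matrices they locate the worst-case error between $n^{-4/d-o(1)}$ and $n^{-2/d}$.
To the best of our knowledge this gap has remained open. Their lower bound rests on the number of
parameters, as do the bounds of \cite{rrsw19} on the size of spectrahedral representations of
hyperbolicity cones. Two other types of results are related. For \emph{exact} representations, it is
known that a corner of a moment body comes from a common eigenvector of the data \cite{bl91}, so a
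polytope with $N$ vertices requires size $N$; see \cite{brs15} for the polar statement. In high
dimension, Nayak's entropy bound on quantum random access codes \cite{n99} implies that a moment body
close to a cube has exponential size. Neither result gives the rate in fixed dimension.

In this paper we determine this rate up to constants. For every fixed $m\ge2$,
\[
\boxed{\ \sup_{\sK}\ \inf_{\sM}\ \dist_H(\sK,\sM)\ \asymp\ n^{-2/(m-1)}\ }
\]
where $\sK$ ranges over the convex bodies in the unit ball of $\R^m$, $\sM$ ranges over the moment bodies
of size $n$, and $\dist_H$ is the Hausdorff distance. Thus, in the worst case, noncommuting matrices do no
better than diagonal ones. We obtain the same rate for spectrahedra, even when the error is measured in
volume, and we show that $n^{-2/d}$ is the exact order in the problem of \cite{oc23} on a cube, even in
the $L^1$ norm. The constants depend on the dimension. The statements concern descriptions without
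lifting variables; general projections of spectrahedra, considered in \cite{b12}, are not covered.

The hard instances are explicit. We lift $N$ points of the unit ball, at mutual distances at least
$2\delta$, to a paraboloid, and we take their convex hull. We prove that every moment body within
distance $\eps$ of this polytope has size at least $(1-C\sqrt\eps/\delta)N$. To each vertex corresponds a
unit vector of $\R^n$, and the task is to bound from below the rank of the Gram matrix of these $N$
vectors. We damp the entries of this matrix by a Gaussian kernel of decreasing width, until it is close
to the identity, and we show that its log-determinant entropy hardly increases on the way. The increase
is controlled by the curvature of the support function of the moment body, which is small in the
directions exposing a vertex.

\subsection{Outline}

Section~\ref{sec:body} recalls the properties of moment bodies that we need. Section~\ref{sec:problem}
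sets up the approximation problem and introduces the hard instances. In Section~\ref{sec:geometry} we
translate closeness to such an instance into conditions on a quadratic matrix pencil.
Section~\ref{sec:entropy} contains the entropy estimate, which is the core of the paper. It is used in
Section~\ref{sec:vertices} to count vertices, and in Section~\ref{sec:rates} to obtain the optimal rates
for moment bodies, spectrahedra and functions.

\subsection{Notations}

Throughout, $m\ge2$ and $d:=m-1$. We write $\S^n$ for the real symmetric matrices of size $n$, $I$ for
the identity, and $X\circ Y$ for the entrywise product. The symbol $\|\cdot\|$ stands for the Euclidean
norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For
$\bz\in\C^d$ we distinguish $\bz^T\bz=\sum_k z_k^2$ from $\|\bz\|^2=\sum_k|z_k|^2$. The closed ball of
center $\bx$ and radius $r$ is $\sB(\bx,r)$, and $\sB:=\sB(0,1)$. A \emph{convex body} is a nonempty
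compact convex set $\sK$, and $h_\sK(\by):=\max_{\bz\in\sK}\by^T\bz$ is its support function.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on
$m$, and on the parameter $\Lambda$ when it is present. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{The moment body}\label{sec:body}

Given $A_1,\dots,A_m\in\S^n$, let $A(\by):=\sum_iy_iA_i$. The \emph{moment body of size $n$} defined by
these matrices is
\[
\boxed{\ \sM:=\bigl\{(\Tr A_iX)_{i=1,\dots,m}\ :\ X\succeq0,\ \Tr X=1\bigr\}\subset\R^m\ }
\]
and its support function is
\begin{equation}\label{eq:support}
h_\sM(\by)=\lambda_{\max}(A(\by)).
\end{equation}
We make no independence assumption on the matrices. Translates and dilates of $\sM$ are moment bodies of
the same size. A moment body of size $n$ also has size $n+1$: append to the $A_i$ the coordinates of one
of its points, as scalar diagonal blocks.

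\begin{example}\label{ex:polytope}
If the $A_i$ are diagonal, then $\sM$ is the convex hull of $n$ points, and these points are arbitrary.
\end{example}

\begin{example}\label{ex:ball}
The pencil $A(\by)=\left(\begin{smallmatrix}0&\by^T\\ \by&0\end{smallmatrix}\right)$ has largest
eigenvalue $\|\by\|$. Hence the unit ball, which is a hardest case for polytopes, is a moment body of size
$m+1$.
\end{example}

A \emph{spectrahedron of size $n$} is a set $\{\by\in\R^m:B_0-\sum_iy_iB_i\succeq0\}$ with $B_i\in\S^n$.
Diagonal data give the polyhedra defined by $n$ inequalities. We recall the standard polarity between
the two classes.

\begin{lemma}\label{lem:polar}
A bounded spectrahedron of size $n$ with the origin in its interior is equal to
$\{\by:h_\sM(\by)\le1\}$ for some moment body $\sM$ of size $n$.
\end{lemma}

\begin{proof}
Since $B_0\pm sB_i\succeq0$ for small $s>0$, we have $B_0\succeq0$ and $\ker B_0\subset\ker B_i$.
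Restrict all the matrices to the range of $B_0$, let $A_i:=B_0^{-1/2}B_iB_0^{-1/2}$, and use
\eqref{eq:support}.
\end{proof}

\section{The moment body approximation problem}\label{sec:problem}

We measure errors with the Hausdorff distance, the mean distance and the volume distance:
\[
\dist_H(\sK,\sM):=\max_{\|\by\|=1}|h_\sK(\by)-h_\sM(\by)|,\qquad
\dist_1(\sK,\sM):=\int|h_\sK-h_\sM|\,d\omega,
\]
\[
\dist_V(\sK,\sS):=\vol\bigl((\sK\setminus\sS)\cup(\sS\setminus\sK)\bigr),
\]
where $\omega$ is the uniform probability measure on the unit sphere. The Hausdorff distance from a
convex body to an empty or unbounded set is infinite. Clearly $\dist_1\le\dist_H$. By Steiner's formula,
$\dist_V\le C\dist_H$ for convex bodies contained in a ball whose radius depends only on $m$.

All our upper bounds are achieved by diagonal matrices, and they are classical.

\begin{lemma}[\cite{bi75,d74,bgs15}]\label{lem:upper}
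Every convex body $\sK\subset\sB\subset\R^m$ is within Hausdorff distance $Cn^{-2/d}$ of a polytope with
at most $n$ vertices and, if $n\ge m+1$, of a polytope with at most $n$ facets. Every convex
$1$-Lipschitz function on $[-1,1]^d$ is within uniform distance $Cn^{-2/d}$ of a maximum of $n$ affine
functions.
\end{lemma}

In view of Example~\ref{ex:ball}, lower bounds require bodies with corners. Given a nonempty compact set
$\Sigma$ in the unit ball of $\R^d$, let
\[
\boxed{\ \sK_\Sigma:=\conv\bigl\{(\bq,\|\bq\|^2):\bq\in\Sigma\bigr\}\subset\R^m.\ }
\]
We look at support functions in the directions $(2\bx,-1)$, $\bx\in\R^d$. With the affine functions
\[
\ell_\bq(\bx):=2\bq^T\bx-\|\bq\|^2=\|\bx\|^2-\|\bx-\bq\|^2
\]
we have
\begin{equation}\label{eq:F0}
F_\Sigma(\bx):=h_{\sK_\Sigma}(2\bx,-1)=\max_{\bq\in\Sigma}\ell_\bq(\bx)=\|\bx\|^2-\dist(\bx,\Sigma)^2 .
\end{equation}
For a moment body of size $n$, the same restriction is a function
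\begin{equation}\label{eq:F}
F(\bx)=\lambda_{\max}(L(\bx)),\qquad L:\R^d\to\S^n\ \text{affine}.
\end{equation}
Near an isolated point $\bq$ of $\Sigma$, the function $F_\Sigma$ coincides with $\ell_\bq$, and elsewhere
it exceeds $\ell_\bq$ by at most $\|\bx-\bq\|^2$. The following condition is a stable version of this
property.

\begin{assumption}[Flat pieces]\label{as:flat}
The function $F$ has the form \eqref{eq:F}. There are numbers $\delta>0$, $\eps>0$, $\Lambda\ge1$ and
points $\bq_1,\dots,\bq_N\in\R^d$ at mutual distances at least $\delta$ such that, for every $j$,
\begin{align*}
|F(\bx)-\ell_{\bq_j}(\bx)|&\le\eps &&\text{if }\|\bx-\bq_j\|\le\delta,\\
F(\bx)-\ell_{\bq_j}(\bx)&\le\Lambda\|\bx-\bq_j\|^2 &&\text{if }\|\bx-\bq_j\|\ge\delta.
\end{align*}
\end{assumption}

Our goal is to deduce from Assumption~\ref{as:flat} that $n$ is almost as large as $N$ when $\eps$ is
small compared to $\delta^2$.

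\begin{remark}[The planar case]
For $d=1$ this is elementary. If $\sqrt\eps\le\delta/8$, the function $x^2-2\eps-F(x)$ is negative at
$q_j$ and positive at $q_j\pm\delta/4$. Hence the polynomial $\det((x^2-2\eps)I-L(x))$, of degree $2n$, has
at least $2N$ real roots, and $n\ge N$. For $d\ge2$ and points on a grid, a line meets only about
$N^{1/d}$ of the flat pieces, and another argument is needed.
\end{remark}

\section{Geometric analysis}\label{sec:geometry}

We work with quadratic pencils whose leading coefficient is the identity:
\begin{equation}\label{eq:Q}
Q(\bx)=\|\bx\|^2I-\tilde L(\bx),\qquad \tilde L:\R^d\to\S^n\ \text{affine}.
\end{equation}
They satisfy the Taylor formula
\begin{equation}\label{eq:taylor}
Q(\bp+\bz)=Q(\bp)+\sum_{k=1}^dz_k\,\partial_kQ(\bp)+(\bz^T\bz)I,\qquad
\partial_kQ(\bp+\bz)=\partial_kQ(\bp)+2z_kI,
\end{equation}
which we also take as the definition of $Q$ and $\partial_kQ$ at complex points.

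\begin{assumption}[Contact points]\label{as:contact}
The pencil $Q$ has the form \eqref{eq:Q}. There are numbers $T>0$, $\eta\ge0$, $\Lambda\ge1$, points
$\bp_1,\dots,\bp_N\in\R^d$ and unit vectors $\bv_1,\dots,\bv_N\in\R^n$ such that, for every $j$:
\begin{enumerate}
\item[(i)] $Q(\bp_j)\succeq0$ and $Q(\bp_j)\bv_j=0$;
\item[(ii)] $Q(\bx)\succeq-\Lambda\bigl(\|\bx-\bp_j\|^2+1/T\bigr)I$ for all $\bx\in\R^d$;
\item[(iii)] $\displaystyle\sum_{i=1}^d\int_0^T\|\bxi_{ji}(b)\|^2\,db\le\eta$, where
$\br_{ji}:=\partial_iQ(\bp_j)\bv_j$ and $\bxi_{ji}(b):=e^{-bQ(\bp_j)}\br_{ji}$.
\end{enumerate}
\end{assumption}

Condition (iii) is a curvature bound. Indeed, if $Q(\bx)\succeq0$ for all $\bx$ and the kernel of
$Q(\bp_j)$ is a line, then second-order perturbation theory shows that for $T=\infty$ its left-hand side
is a quarter of the Laplacian of $\lambda_{\max}(\tilde L(\cdot))$ at $\bp_j$. We will not use this fact.

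\begin{lemma}[From flat pieces to contact points]\label{lem:contact}
Suppose that Assumption~\ref{as:flat} holds with $\sqrt\eps\le\delta/8$. Then the pencil
$Q(\bx):=(\|\bx\|^2-\eps)I-L(\bx)$ satisfies Assumption~\ref{as:contact} with $2\Lambda$ in place of
$\Lambda$, with
\[
T=\frac1{\delta\sqrt\eps},\qquad \eta=20\,d\,\frac{\sqrt\eps}{\delta},
\]
and with $N$ points $\bp_j$ at mutual distances at least $\delta/2$.
\end{lemma}

\begin{proof}
Note that $\eps T=\sqrt\eps/\delta\le1/8$. For every $j$ we have
\begin{equation}\label{eq:lmin}
\lambda_{\min}(Q(\bx))=\|\bx-\bq_j\|^2-\eps-\bigl(F(\bx)-\ell_{\bq_j}(\bx)\bigr).
\end{equation}
This continuous function is nonpositive at $\bq_j$, and nonnegative at distance $\sqrt{2\eps}$ from
$\bq_j$. So it vanishes at a point $\bp_j$ with $\|\bp_j-\bq_j\|\le\sqrt{2\eps}\le\delta/4$. These points
are at mutual distances at least $\delta/2$. Choosing a unit vector $\bv_j$ in the kernel of $Q(\bp_j)$
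gives (i). Next, \eqref{eq:lmin} yields for all $\bx$
\[
\lambda_{\min}(Q(\bx))\ge-2\eps-\Lambda\|\bx-\bq_j\|^2\ge-2\Lambda\|\bx-\bp_j\|^2-6\Lambda\eps ,
\]
which implies (ii).

For (iii), consider the affine pencil $M(\bx):=(\ell_{\bq_j}(\bx)+\eps)I-L(\bx)$ and its constant partial
derivatives $M_i$. It is positive semidefinite on $\sB(\bq_j,\delta)$, and
\[
Q(\bx)=M(\bx)+(\|\bx-\bq_j\|^2-2\eps)I .
\]
Let $H:=Q(\bp_j)+2\eps I\succ0$. Evaluating $M$ at $\bp_j\pm\frac\delta2\be_i$, where $\be_i$ is a
coordinate vector, gives $\pm\frac\delta2M_i\preceq M(\bp_j)\preceq H$. Therefore
$\|H^{-1/2}M_iH^{-1/2}\|\le2/\delta$ and
\[
\|H^{-1/2}M_i\bv_j\|^2\le\frac4{\delta^2}\,\bv_j^TH\bv_j=\frac{8\eps}{\delta^2}.
\]
For $\lambda\ge0$ we have $\int_0^Te^{-2b\lambda}db\le2/(\lambda+1/T)\le2/(\lambda+2\eps)$. Since
$\br_{ji}=M_i\bv_j+2(\bp_j-\bq_j)_i\bv_j$, we obtain
\[
\int_0^T\|\bxi_{ji}(b)\|^2db\le4\|H^{-1/2}M_i\bv_j\|^2+8T\|\bp_j-\bq_j\|^2
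\le\frac{32\eps}{\delta^2}+16\eps T\le\frac{20\sqrt\eps}{\delta}.\qedhere
\]
\end{proof}

\section{Entropy analysis}\label{sec:entropy}

In this section Assumption~\ref{as:contact} is in force. Let $G:=[\bv_l^T\bv_j]_{l,j=1,\dots,N}$ be the
Gram matrix of the contact vectors. It has rank at most $n$. For $t\ge0$ define
\[
\boxed{\ K_t:=\bigl[e^{-t\|\bp_l-\bp_j\|^2}\bigr]_{l,j=1,\dots,N},\qquad G_t:=G\circ K_t.\ }
\]
The Gaussian kernel matrix $K_t$ is positive semidefinite with unit diagonal. By the Schur product
theorem, $X\mapsto X\circ K_t$ preserves positive semidefiniteness and the trace. The family $G_t$ starts
at $G$ and, for distinct points, it tends to the identity. We follow it with the entropy
\[
\mathcal E(X):=\log\det(I+X),\qquad X\succeq0,
\]
which is increasing in the semidefinite order and satisfies $0\le\mathcal E(X)\le\Tr X$.

\subsection{Entropy production}

Let $P_i$ be the diagonal matrix of the $i$-th coordinates of $\bp_1,\dots,\bp_N$. The commutator
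$\nabla_iZ:=P_iZ-ZP_i$ multiplies the entry $Z_{lj}$ by $(\bp_l-\bp_j)_i$. For $X\succeq0$ and an
arbitrary real square matrix $Z$, let
\[
\|Z\|_X:=\bigl\|(I+X)^{-1/2}Z(I+X)^{-1/2}\bigr\|_F .
\]
This norm is invariant under transposition of $Z$. Moreover, for $\kappa>0$,
\begin{equation}\label{eq:monotone}
I+X\preceq\kappa(I+Y)\quad\Longrightarrow\quad\|Z\|_Y\le\kappa\|Z\|_X ,
\end{equation}
because $\|(I+Y)^{-1/2}(I+X)^{1/2}\|\le\sqrt\kappa$.

The next lemma is a matrix analogue of de Bruijn's identity for the entropy along the heat flow
\cite{s59}. It holds for any finite list of points, repetitions being allowed.

\begin{lemma}[Entropy production]\label{lem:production}
Let $X(t)$, $t\in[0,T]$, be a continuously differentiable family of symmetric matrices with
$X(0)\succeq0$ and $X'(t)\succeq0$. Let $X_t:=X(t)\circ K_t$ and
$D:=\int_0^T\sum_{i}\|\nabla_iX_t\|_{X_t}^2\,dt$. Then
\[
D\ \le\ \mathcal E(X_T)-\mathcal E(X_0)\ \le\ D+\Tr\bigl(X(T)-X(0)\bigr).
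\]
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}X_t=X'(t)\circ K_t-\sum_i\nabla_i\nabla_iX_t$. Let $R:=(I+X_t)^{-1}$. Then
$\nabla_iR=-R(\nabla_iX_t)R$, and $\nabla_iX_t$ is antisymmetric. By cyclicity of the trace,
\[
-\Tr(R\,\nabla_i\nabla_iX_t)=\Tr(\nabla_iR\;\nabla_iX_t)=-\Tr(R\,\nabla_iX_t\,R\,\nabla_iX_t)
=\|\nabla_iX_t\|^2_{X_t}.
\]
Hence
\[
\frac{d}{dt}\mathcal E(X_t)=\Tr\bigl(R\,(X'(t)\circ K_t)\bigr)+\sum_i\|\nabla_iX_t\|^2_{X_t}.
\]
Since $0\preceq R\preceq I$, the first term lies between $0$ and $\Tr X'(t)$. Now integrate.
\end{proof}

We therefore have to estimate $\nabla_iG_t$. The second formula in \eqref{eq:taylor} gives
$\br_{li}^T\bv_j-\bv_l^T\br_{ji}=2(\bp_l-\bp_j)_i\,\bv_l^T\bv_j$, that is,
\begin{equation}\label{eq:commutator}
2\nabla_iG=U_i^T-U_i,\qquad U_i:=[\bv_l^T\br_{ji}]_{l,j=1,\dots,N}.
\end{equation}
The columns of $U_i\circ K_t$ will be handled by the following lemma, which uses the reproducing kernel
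of the Bargmann--Fock space \cite{b61}.

\begin{lemma}[Column bound]\label{lem:column}
Let $t>0$ and fix $j$. Let $\Phi:\C^d\to\C^n$ be entire, real on $\R^d$, and such that
$\|\Phi(\bz)\|\le a\,e^{t\|\bz\|^2/2}$ for all $\bz$. Define $\bc\in\R^N$ by
\[
c_l:=e^{-t\|\bp_l-\bp_j\|^2}\,\bv_l^T\Phi(\bp_l-\bp_j).
\]
Then $\bc^T(I+G_t)^{-1}\bc\le2^da^2$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the probability measure on $\C^d$ with density $(2t/\pi)^de^{-2t\|\bz\|^2}$. Every entire
function $\phi\in L^2(\gamma)$ satisfies $\int\phi(\bz)e^{2t\bu^T\bar\bz}d\gamma(\bz)=\phi(\bu)$ for
$\bu\in\R^d$. Given $\by\in\R^N$, let $\bu_l:=\bp_l-\bp_j$ and
\[
\Psi(\bz):=\sum_{l}y_l\,e^{-t\|\bu_l\|^2+2t\bu_l^T\bz}\,\bv_l .
\]
The reproducing formula gives $\int\Psi^*\Phi\,d\gamma=\by^T\bc$ and
$\int\|\Psi\|^2d\gamma=\by^TG_t\by$. Also $\int\|\Phi\|^2d\gamma\le2^da^2$. By the Cauchy--Schwarz
inequality, $(\by^T\bc)^2\le2^da^2\,\by^T(I+G_t)\by$. It remains to take $\by=(I+G_t)^{-1}\bc$.
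\end{proof}

\subsection{Gibbs matrices at complex points}

The entire functions that we use are built from the Gibbs matrices $e^{-bQ(\bp_j+\bz)}$. Their growth is
controlled by the usual estimate for sectorial operators \cite[Ch.~IX]{k76}, which we prove in the form
that we need.

\begin{lemma}\label{lem:gibbs}
For every $j$ and $k$, all $\bz\in\C^d$ and all $0<b\le\beta\le T$,
\[
\Bigl\|e^{-\beta Q(\bp_j+\bz)}\;\partial_kQ(\bp_j+\bz)\,\bigl(e^{-bQ(\bp_j+\bz)}-e^{-bQ(\bp_j)}\bigr)\Bigr\|
\le C\|\bz\|\,e^{C\beta\|\bz\|^2}.
\]
\end{lemma}

\begin{proof}
After a translation we may assume that $\bp_j=0$. Let $B(\bx):=\sum_kx_k\partial_kQ(0)$, and let
$H_b:=Q(0)+b^{-1}I\succ0$ for $0<b\le T$.

\medskip\noindent{\bf The derivative.}
Condition (ii) and \eqref{eq:taylor} give $\pm B(\bx)\preceq\Lambda H_b+2\Lambda\|\bx\|^2I$ for real
$\bx$. Replacing $\bx$ by $4\Lambda\bx$, we get
\begin{equation}\label{eq:formbound}
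\pm B(\bx)\preceq\tfrac14H_b+8\Lambda^2\|\bx\|^2I .
\end{equation}
The choice $\bx=b^{-1/2}\be_k$ shows that $\pm\partial_kQ(0)\preceq9\Lambda^2b^{1/2}H_b$. Since
$\|H_b^{-1}\|\le b$, it follows that
\begin{equation}\label{eq:g1}
\bigl\|H_b^{-1/2}\,\partial_kQ(\bz)\,H_b^{-1/2}\bigr\|\le9\Lambda^2b^{1/2}+2b\|\bz\|
\le Cb^{1/2}e^{b\|\bz\|^2}.
\end{equation}

\noindent{\bf The exponential.}
Let $\sigma:=16\Lambda^2+2$ and $Y:=Q(\bz)+(b^{-1}+\sigma\|\bz\|^2)I$. Write $\bz=\bx+\mathrm i\by$. For
$\zeta=1+\mathrm is$ with $s\in[-1,1]$, the Hermitian part of $\zeta Y$ is
\[
H_b+B(\bx-s\by)+\bigl(\Real(\zeta\,\bz^T\bz)+\sigma\|\bz\|^2\bigr)I\ \succeq\ \tfrac34H_b .
\]
Here we used \eqref{eq:formbound}, $\|\bx-s\by\|^2\le2\|\bz\|^2$ and $|\zeta\,\bz^T\bz|\le2\|\bz\|^2$.
Consequently $\|e^{-\zeta Y}\|\le1$ on the whole sector $|\arg\zeta|\le\pi/4$. Cauchy's estimate on the
disc of center $b$ and radius $b/2$ gives $\|Ye^{-bY}\|\le2/b$. If $\bw$ is the image of a unit vector by
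$e^{-bY}$, then
\[
\tfrac34\|H_b^{1/2}\bw\|^2\le\Real(\bw^*Y\bw)\le2/b .
\]
Since $e^{-bQ(\bz)}=e^{1+\sigma b\|\bz\|^2}e^{-bY}$ and $Q(\bz)^T=Q(\bz)$, we conclude that
\begin{equation}\label{eq:g2}
\bigl\|e^{-bQ(\bz)}H_b^{1/2}\bigr\|=\bigl\|H_b^{1/2}e^{-bQ(\bz)}\bigr\|\le Cb^{-1/2}e^{\sigma b\|\bz\|^2}.
\end{equation}

\noindent{\bf The difference.}
We claim that
\begin{equation}\label{eq:g3}
\bigl\|H_b^{1/2}\bigl(e^{-bQ(\bz)}-e^{-bQ(0)}\bigr)\bigr\|\le C\|\bz\|\,e^{\sigma b\|\bz\|^2}.
\end{equation}
For $\|\bz\|\ge b^{-1/2}$ this follows from \eqref{eq:g2} and the triangle inequality. On the ball
$\|\bz\|\le b^{-1/2}$, the matrix in \eqref{eq:g3} is holomorphic in $\bz$, vanishes at the origin, and has
norm at most $Cb^{-1/2}$. There the claim follows from the Schwarz lemma on complex lines.

Finally, $H_\beta\preceq H_b$ gives $\|H_\beta^{1/2}H_b^{-1/2}\|\le1$. The lemma follows by multiplying
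\eqref{eq:g2} and \eqref{eq:g1}, both written with $\beta$ in place of $b$, with \eqref{eq:g3}.
\end{proof}

\subsection{Splitting off the curvature}

Since $\bv_l^Te^{-\beta Q(\bp_l)}=\bv_l^T$, we could apply Lemma~\ref{lem:column} to the function
$e^{-\beta Q(\bp_j+\bz)}\br_{ji}$, with $\beta$ proportional to $t$. This gives a bound of order $\eta/t$,
which is not integrable and would cost a logarithmic factor. To obtain the exact rate, we first remove
from $U_i$ a term made of the \emph{curvature matrices}
\[
\boxed{\ W^{ki}(\beta):=\Bigl[\int_0^\beta\bxi_{lk}(b)^T\bxi_{ji}(b)\,db\Bigr]_{l,j=1,\dots,N},
\qquad k,i=1,\dots,d.\ }
\]
What is left is controlled by the averages
\[
a_{ji}(\beta):=\frac1\beta\int_0^\beta\|\bxi_{ji}(b)\|\,db .
\]
They are square integrable: by Hardy's inequality and condition (iii),
\begin{equation}\label{eq:hardy}
\sum_{i=1}^d\int_0^Ta_{ji}(\beta)^2\,d\beta\le4\eta .
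\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
There is a constant $C_0\ge1$, depending only on $m$ and $\Lambda$, with the following property. For all
$j$, $i$ and $0<\beta\le T$ there is an entire function $\Phi:\C^d\to\C^n$, real on $\R^d$, such that
\[
\|\Phi(\bz)\|\le C_0\,a_{ji}(\beta)\,e^{C_0\beta\|\bz\|^2}
\]
and such that, for every $l$,
\begin{equation}\label{eq:split}
\bv_l^T\br_{ji}=\bv_l^T\Phi(\bp_l-\bp_j)-2\sum_{k=1}^d(\bp_l-\bp_j)_k\,W^{ki}_{lj}(\beta).
\end{equation}
\end{lemma}

\begin{proof}
Write $\bxi:=\bxi_{ji}$, $Q_j:=Q(\bp_j)$, $Q_l:=Q(\bp_l)$ and $\bu:=\bp_l-\bp_j$. From $\bxi'=-Q_j\bxi$ we
get
\[
\br_{ji}=\bxi(2\beta)+2\int_0^\beta Q_j\,\bxi(2b)\,db .
\]
The Taylor formula \eqref{eq:taylor} at $\bp_l$, together with $Q_l\bv_l=0$, gives
$Q_j\bv_l=\|\bu\|^2\bv_l-\sum_ku_k\br_{lk}$. Hence
\[
\bv_l^T\br_{ji}=\bv_l^T\bxi(2\beta)+2\|\bu\|^2\int_0^\beta\bv_l^T\bxi(2b)\,db
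-2\sum_ku_k\int_0^\beta\br_{lk}^T\bxi(2b)\,db .
\]
In the last integral we write
\[
\br_{lk}^T\bxi(2b)=\br_{lk}^Te^{-bQ_j}\bxi(b)
=\bxi_{lk}(b)^T\bxi(b)-\br_{lk}^T\bigl(e^{-bQ_l}-e^{-bQ_j}\bigr)\bxi(b),
\]
and we use $\br_{lk}^T=\bv_l^Te^{-\beta Q_l}\partial_kQ(\bp_l)$. This proves \eqref{eq:split} with
\begin{align*}
\Phi(\bz):={}&\bxi(2\beta)+2\,\bz^T\bz\int_0^\beta\bxi(2b)\,db\\
&+2\sum_kz_k\int_0^\beta e^{-\beta Q(\bp_j+\bz)}\,\partial_kQ(\bp_j+\bz)
\bigl(e^{-bQ(\bp_j+\bz)}-e^{-bQ_j}\bigr)\bxi(b)\,db .
\end{align*}
This function does not depend on $l$, it is entire, and it is real on $\R^d$. Since $Q_j\succeq0$, the
norm $\|\bxi(b)\|$ is nonincreasing in $b$. So the first two terms have norms at most $a_{ji}(\beta)$ and
$2\beta\|\bz\|^2a_{ji}(\beta)$. By Lemma~\ref{lem:gibbs}, the third term has norm at most
$C\beta\|\bz\|^2e^{C\beta\|\bz\|^2}a_{ji}(\beta)$. The bound on $\Phi$ follows from $s\le e^s$.
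\end{proof}

The curvature matrices are Gram matrices of small trace, so Lemma~\ref{lem:production} controls their
commutators in their own norms. To make these norms compatible with the one attached to $G$, we add the
curvature matrices to $G$ before running the flow.

\begin{theorem}[entropy bound]\label{thm:entropy}
Under Assumption~\ref{as:contact},
\[
\boxed{\ \mathcal E(G_T)\le\mathcal E(G)+C\eta N\ }
\]
where $C$ depends only on $m$ and $\Lambda$.
\end{theorem}

\begin{proof}
Let $\theta:=1/(2C_0)$. For $t\in[0,T]$ define
\[
W^{ki}_t:=W^{ki}(\theta t)\circ K_t,\qquad
\mathcal W_t:=\bigl[W^{ki}_t\bigr]_{k,i=1,\dots,d}\in\S^{dN},\qquad
S_t:=G_t+\sum_iW^{ii}_t\in\S^N .
\]

\noindent{\bf Curvature matrices.}
The block matrix $[W^{ki}(\beta)]_{k,i}$ is the integral over $b\in[0,\beta]$ of the Gram matrix of the
$dN$ vectors $\bxi_{ji}(b)$. It vanishes at $\beta=0$, its derivative is positive semidefinite, and its
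trace is at most $\eta N$ by (iii). Apply the left inequality of Lemma~\ref{lem:production}, each point
$\bp_j$ being repeated $d$ times:
\[
\int_0^T\sum_{\nu=1}^d\|\nabla_\nu\mathcal W_t\|^2_{\mathcal W_t}\,dt\le\mathcal E(\mathcal W_T)
\le\Tr\mathcal W_T\le\eta N .
\]
A positive semidefinite matrix with $d\times d$ blocks is at most $d$ times its block diagonal part, and
$W^{ii}_t\preceq S_t$. Hence $\mathcal W_t\preceq d\,(S_t\oplus\dots\oplus S_t)$, and
\eqref{eq:monotone} gives
\begin{equation}\label{eq:Wbound}
\int_0^T\sum_{\nu,k,i}\|\nabla_\nu W^{ki}_t\|^2_{S_t}\,dt\le d^2\eta N .
\end{equation}

\noindent{\bf Gram matrix.}
For $t>0$, apply Lemma~\ref{lem:split} with $\beta=\theta t$. Then
\[
U_i\circ K_t=Z_{i,t}-2\sum_k\nabla_kW^{ki}_t ,
\]
where, because $C_0\beta=t/2$, the $j$-th column of $Z_{i,t}$ has the form of Lemma~\ref{lem:column} with
$a=C_0a_{ji}(\theta t)$. Since $S_t\succeq G_t\succeq0$,
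\[
\|Z_{i,t}\|^2_{S_t}\le\bigl\|(I+G_t)^{-1/2}Z_{i,t}\bigr\|_F^2\le2^dC_0^2\sum_ja_{ji}(\theta t)^2 .
\]
By \eqref{eq:hardy} we get $\int_0^T\sum_i\|Z_{i,t}\|^2_{S_t}dt\le C\eta N$. On the other hand,
\eqref{eq:commutator} gives $\|\nabla_iG_t\|_{S_t}\le\|U_i\circ K_t\|_{S_t}$. Together with
\eqref{eq:Wbound}, this yields
\begin{equation}\label{eq:Gbound}
\int_0^T\sum_i\|\nabla_iG_t\|^2_{S_t}\,dt\le C\eta N .
\end{equation}

\noindent{\bf Their sum.}
By \eqref{eq:Wbound} and \eqref{eq:Gbound} we have $\int_0^T\sum_i\|\nabla_iS_t\|^2_{S_t}dt\le C\eta N$.
The right inequality of Lemma~\ref{lem:production}, applied to $X(t)=G+\sum_iW^{ii}(\theta t)$, gives
\[
\mathcal E(G_T)\le\mathcal E(S_T)\le\mathcal E(G)+C\eta N+\eta N .\qedhere
\]
\end{proof}

\begin{remark}[Commutative case and related estimates]
If the pencil is diagonal and the $\bv_j$ are coordinate vectors with $\br_{ji}=0$, then
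\eqref{eq:commutator} shows that $G_t$ is constant. Theorem~\ref{thm:entropy} is a stable form of this
fact. The removal of the logarithm was suggested by the weak type $(1,1)$ estimates of noncommutative
Calder\'on--Zygmund theory \cite{p09,cpsz19}, in which the number of large singular values of a matrix is
bounded although its trace norm is not. None of these results is used in the proof.
\end{remark}

\section{Counting vertices}\label{sec:vertices}

\begin{proposition}\label{prop:count}
Under Assumption~\ref{as:flat},
\[
n\ge\Bigl(1-C\,\frac{\sqrt\eps}{\delta}\Bigr)N
\]
where $C$ depends only on $m$ and $\Lambda$.
\end{proposition}

\begin{proof}
We may assume that $n<N$ and that $\sqrt\eps/\delta$ is smaller than a given constant, in particular
smaller than $1/8$. Take the contact points of Lemma~\ref{lem:contact}. They are $\delta/2$-separated, and
$T\delta^2=\delta/\sqrt\eps\ge8$. Hence
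\[
\tau:=\max_j\sum_{l\ne j}e^{-T\|\bp_l-\bp_j\|^2}
\le e^{-T\delta^2/8}\max_j\sum_{l\ne j}e^{-4\|\bp_l-\bp_j\|^2/\delta^2}
\le Ce^{-T\delta^2/8}\le C\frac{\sqrt\eps}\delta ,
\]
and we may assume that $\tau\le1$. The matrix $G$ has unit diagonal and entries in $[-1,1]$, so
$G_T\succeq(1-\tau)I$ by Gershgorin's theorem. Thus
\[
\mathcal E(G_T)\ge N\log(2-\tau)\ge N(\log2-\tau).
\]
The matrix $G$ has trace $N$ and rank at most $n$. By concavity of the logarithm,
\[
\mathcal E(G)\le n\log(1+N/n)=N\psi(n/N),\qquad\psi(s):=s\log(1+1/s).
\]
The function $\psi$ is concave, with $\psi(1)=\log2$ and $\psi'(1)=\log2-\frac12>\frac16$. So
$\psi(s)\le\log2-(1-s)/6$ for $0<s\le1$. Theorem~\ref{thm:entropy} now gives
$1-n/N\le6(\tau+C\eta)\le C\sqrt\eps/\delta$.
\end{proof}

\begin{theorem}[stability of vertices]\label{thm:vertices}
Let $\Sigma$ be a nonempty compact subset of the unit ball of $\R^d$, and let $0<\delta\le1$. Suppose that
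$N$ points of $\Sigma$ are each at distance at least $2\delta$ from all other points of $\Sigma$. If a
moment body $\sM\subset\R^m$ of size $n$ satisfies $\dist_H(\sK_\Sigma,\sM)\le\eps$, then
\[
\boxed{\ n\ge\Bigl(1-C\,\frac{\sqrt\eps}{\delta}\Bigr)N\ }
\]
where $C$ depends only on $m$.
\end{theorem}

\begin{proof}
We may assume that $0<\eps\le\delta^2$, the case $\eps=0$ following by taking a limit. Let
$F(\bx):=h_\sM(2\bx,-1)$. Let $\bq$ be one of the $N$ points, and let $\rho:=\|\bx-\bq\|$. Then
\[
|F(\bx)-F_\Sigma(\bx)|\le\eps(1+2\|\bx\|)\le\eps(3+2\rho).
\]
By \eqref{eq:F0}, this gives $|F-\ell_\bq|\le5\eps$ for $\rho\le\delta$, and
$F-\ell_\bq\le\rho^2+\delta^2(3+2\rho)\le6\rho^2$ for $\rho\ge\delta$. So Assumption~\ref{as:flat} holds
with $\Lambda=6$ and with $5\eps$ in place of $\eps$, and Proposition~\ref{prop:count} applies.
\end{proof}

The scale $\delta^2$ cannot be improved. Indeed, if $\Sigma$ is a grid with $N\asymp\delta^{-d}$ points,
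Lemma~\ref{lem:upper} provides a polytope with at most $\lceil N/2\rceil$ vertices within distance
$C\delta^2$ of $\sK_\Sigma$.

\begin{example}[Minkowski sums]\label{ex:sum}
Let $M\ge3$ and $\Sigma=\frac1{M\sqrt d}\{1,\dots,M\}^d$. Then $\sK_\Sigma$ is the Minkowski sum of $d$
polygons with $M$ vertices each. Kronecker sums of diagonal matrices represent it exactly with size
$M^d$. By Theorem~\ref{thm:vertices}, even an approximation with error $cM^{-2}$ needs size at least
$M^d/2$. In contrast, $\sK_\Sigma$ is a linear image of the product of the polygons, which has only $dM$
facets. So the theorem does not extend to descriptions with lifting variables when $d\ge2$.
\end{example}

\section{Convergence rates}\label{sec:rates}

\subsection{Moment bodies}

Theorem~\ref{thm:vertices}, applied to a grid, already gives the rate in Hausdorff distance. We prove
directly the stronger lower bound in mean distance, from which the other rates will follow.

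\begin{theorem}[moment bodies]\label{thm:moment}
For every $m\ge2$ and $n\ge1$,
\[
\boxed{\ \sup_{\sK}\inf_{\sM}\dist_H(\sK,\sM)\ \asymp\ \sup_{\sK}\inf_{\sM}\dist_1(\sK,\sM)\ \asymp\
n^{-2/(m-1)}\ }
\]
where $\sK$ ranges over the convex bodies in the unit ball of $\R^m$, and $\sM$ over the moment bodies of
size $n$. The constants depend only on $m$, and the lower bounds are achieved by a polytope with at most
$Cn$ vertices.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper} and Example~\ref{ex:polytope}. For the lower bounds,
let $M$ be the smallest positive integer for which $\Sigma:=\frac1M\mathbb Z^d\cap\sB$ has $N\ge4n$ points.
Let $\delta:=1/(2M)$, so that $N\asymp\delta^{-d}\asymp n$, and let $\sP_n:=\sK_\Sigma$. Since
$\sP_n\subset\sqrt2\,\sB$, it suffices to prove that
\begin{equation}\label{eq:mean}
\dist_1(\sP_n,\sM)\ge c\,n^{-2/d}\qquad\text{for every moment body $\sM$ of size $n$.}
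\end{equation}
So let $\dist_1(\sP_n,\sM)\le\eps$ with $0<\eps\le\delta^2$. We have to show that $\eps\ge c\delta^2$.

Let $F(\bx):=h_\sM(2\bx,-1)$. Every $\bz\in\sM$ satisfies
\[
c\|\bz\|\le\int\max(\by^T\bz,0)\,d\omega(\by)\le\int|h_\sM|\,d\omega\le C,
\]
and hence $F(\bx)\le C(1+\|\bx\|)$. The map $\bx\mapsto(2\bx,-1)/\|(2\bx,-1)\|$ is a diffeomorphism onto
an open hemisphere. By homogeneity of support functions,
\[
\int_{\sB(0,5)}|F-F_\Sigma|\le C\eps .
\]

Consider the radii $r_a:=2^a\delta$ for the integers $a\ge0$ such that $r_a\le4$. Each point of $\R^d$
lies in at most $C(r_a/\delta)^d$ of the balls $\sB(\bq,r_a)$, $\bq\in\Sigma$. Therefore
\[
\sum_{\bq\in\Sigma}\sum_a4^{-a}r_a^{-d}\int_{\sB(\bq,r_a)}|F-F_\Sigma|\le C\delta^{-d}\eps\le CN\eps .
\]
By Markov's inequality, at least $N/2\ge2n$ points $\bq\in\Sigma$ satisfy
\begin{equation}\label{eq:good}
r_a^{-d}\int_{\sB(\bq,r_a)}|F-F_\Sigma|\le C4^a\eps\qquad\text{for all these }a.
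\end{equation}

Fix such a point $\bq$. The function $g:=F-\ell_\bq$ is convex, so it satisfies the standard estimate
\cite[Sec.~6.3]{eg92}
\[
\sup_{\sB(\bq,r/2)}|g|\le Cr^{-d}\int_{\sB(\bq,r)}|g| .
\]
On $\sB(\bq,\delta)$ we have $F_\Sigma=\ell_\bq$. Hence \eqref{eq:good} with $a=0$ gives $|g|\le C\eps$ on
$\sB(\bq,\delta/2)$. On $\sB(\bq,r_a)$ we have $0\le F_\Sigma-\ell_\bq\le r_a^2$, and $4^a\eps\le r_a^2$.
Hence $|g|\le Cr_a^2$ on $\sB(\bq,r_a/2)$.

Now let $\rho:=\|\bx-\bq\|\ge\delta/2$. If $\rho\le1$, choosing $a$ with $2\rho\le r_a<4\rho$ gives
$g(\bx)\le C\rho^2$. If $\rho\ge1$, the same bound follows from the linear growth of $F$. Thus
Assumption~\ref{as:flat} holds for $2n$ points, with $\delta/2$ and $C\eps$ in place of $\delta$ and
$\eps$, and with $\Lambda$ depending only on $m$. Proposition~\ref{prop:count} gives
$n\ge2n(1-C\sqrt\eps/\delta)$, that is, $\eps\ge c\delta^2$.
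\end{proof}

The hard polytope depends on $n$. The next result shows that no faster rate is valid for all bodies, even
if the constant is allowed to depend on the body.

\begin{corollary}\label{cor:single}
Let $m\ge2$ and let $(\gamma_n)$ be a sequence of positive numbers tending to zero. There is a convex body
$\sK\subset\R^m$ such that
\[
\limsup_{n\to\infty}\ \frac{\inf_\sM\dist_H(\sK,\sM)}{\gamma_n\,n^{-2/(m-1)}}=\infty ,
\]
where the infimum is over the moment bodies of size $n$.
\end{corollary}

\begin{proof}
For integers $a\ge1$, let $r_a:=4^{-a-1}$. The ball $\sB(4^{-a}\be_1,r_a)\subset\R^d$ is at distance at
least $r_a$ from the origin and from the other balls of this family. Choose an increasing sequence of
integers $n_a$ with $\gamma_{n_a}\le r_a^2/a$. In the $a$-th ball, place $2n_a$ points at mutual distances
at least $2\delta_a$, where $\delta_a=c\,r_an_a^{-1/d}\le r_a/2$. Let $\Sigma$ consist of all these points
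and the origin, and let $\sK:=\sK_\Sigma$. By Theorem~\ref{thm:vertices}, every moment body of size $n_a$
is at distance at least $c\,r_a^2n_a^{-2/d}\ge c\,a\,\gamma_{n_a}n_a^{-2/d}$ from $\sK$.
\end{proof}

\subsection{Spectrahedra}

\begin{theorem}[spectrahedra]\label{thm:spectrahedra}
For every $m\ge2$ and $n\ge m+1$,
\[
\boxed{\ \sup_{\sK}\inf_{\sS}\dist_H(\sK,\sS)\ \asymp\ \sup_{\sK}\inf_{\sS}\dist_V(\sK,\sS)\ \asymp\
n^{-2/(m-1)}\ }
\]
where $\sK$ ranges over the convex bodies in the unit ball of $\R^m$, and $\sS$ over the spectrahedra of
size $n$ in $\R^m$. The constants depend only on $m$, and the lower bounds are achieved by a polytope.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper} and the comparison of $\dist_V$ with $\dist_H$, it suffices to prove the lower
bound in volume. For all $n$, the polytope $\sP_n$ of \eqref{eq:mean} contains the points $0$ and
$(\pm\be_i,1)$, $i=1,\dots,d$. Fix a point $\bc$ in the interior of their convex hull. Let
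$\sP:=\sP_n-\bc$, and let $\sK:=\{\by:h_\sP(\by)\le1\}$ be its polar. Then
$\sB(0,r)\subset\sK\subset\sB(0,R)$, with $r,R>0$ depending only on $m$. After a dilation, it is enough to
show that $\dist_V(\sK,\sS)\ge cn^{-2/d}$ for every spectrahedron $\sS$ of size $n$.

If $\sS$ does not contain $\sB(0,r/2)$, then by separation it misses a cap of $\sB(0,r)$ of fixed volume,
and we are done. If it contains this ball and is unbounded, it has infinite volume. In the remaining case,
Lemma~\ref{lem:polar} gives a moment body $\sM$ of size $n$ with $\sS=\{\by:h_\sM(\by)\le1\}$. On the unit
sphere, $h_\sM$ and $h_\sP$ take their values in $(0,2/r]$. In polar coordinates,
\[
\dist_V(\sK,\sS)=\vol(\sB)\int\bigl|h_\sP^{-m}-h_\sM^{-m}\bigr|\,d\omega
\ge c\,\dist_1(\sP,\sM)=c\,\dist_1(\sP_n,\sM+\bc),
\]
and \eqref{eq:mean} concludes the proof.
\end{proof}

\subsection{Largest eigenvalue functions}

\begin{theorem}[functions]\label{thm:functions}
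For every $d\ge1$, $n\ge1$ and $1\le q\le\infty$,
\[
\boxed{\ \sup_f\ \inf_L\ \bigl\|f-\lambda_{\max}(L(\cdot))\bigr\|_{L^q([-1,1]^d)}\ \asymp\ n^{-2/d}\ }
\]
where $f$ ranges over the convex $1$-Lipschitz functions on $[-1,1]^d$, and $L$ over the affine maps from
$\R^d$ to $\S^n$. The constants depend only on $d$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}, and it suffices to prove the lower bound for $q=1$.
Let $\eps$ be any number larger than the left-hand side. Let $\sK\subset\sB\subset\R^m$, $m=d+1$, be a
polytope achieving the lower bound in volume of Theorem~\ref{thm:spectrahedra} for the size $4mn$.

Sort the inequalities defining $\sK$ into at most $2m$ groups, according to the position $i$ and the sign
of a coefficient of largest modulus. Each group is equivalent to a single inequality
$\pm y_i\ge f(\hat\by)$, where $\hat\by\in\R^d$ collects the other coordinates, and $f$ is convex and
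$\sqrt d$-Lipschitz. Replace each such $f$ by a function $\lambda_{\max}(L(\cdot))$ of size $n$, with error
at most $\sqrt d\,\eps$ in $L^1([-1,1]^d)$. Together with the $2m$ inequalities of the cube $[-1,1]^m$, the
new inequalities define a spectrahedron $\sS$ of size at most $2mn+2m\le4mn$.

A point that belongs to exactly one of $\sK$ and $\sS$ lies in the cube, between the graph of one of the
functions $f$ and the graph of its approximation. Hence
\[
c\,(4mn)^{-2/d}\le\dist_V(\sK,\sS)\le2m\sqrt d\,\eps .\qedhere
\]
\end{proof}

\begin{remark}
Separating real and imaginary parts turns a complex Hermitian pencil of size $n$ into a real symmetric
pencil of size $2n$ with the same eigenvalues. Therefore Theorems~\ref{thm:moment},
\ref{thm:spectrahedra} and \ref{thm:functions} also hold for Hermitian data. In particular,
Theorem~\ref{thm:moment} applies to the sets of joint expectation values of $m$ observables of an
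$n$-level quantum system.
\end{remark}

\section{Conclusion}

We have determined the worst-case accuracy of moment bodies, spectrahedra and largest eigenvalue functions
of a given size, up to constants depending on the dimension. In each case diagonal matrices already achieve
the optimal order. To model every convex subset of the unit ball of $\R^m$ as a moment body with error
$\eps$, for instance in order to use the maximum entropy oracle of \cite{h25}, matrices of size of order
$\eps^{-(m-1)/2}$ are necessary and sufficient. Larger savings, as for the ball, have to come from special
structure of the set or from lifting variables.

Several questions remain open. Our constants grow with the dimension, and we have not determined the best
dependence when $m$ and $1/\eps$ are both large. Example~\ref{ex:sum} shows that lifting variables can
compress our hard instances, and it would be useful to know the worst-case rate when their number is
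bounded. Finally, the proof uses eigenvectors of the pencil at different points, and not only its
determinant. We do not know whether the same lower bound holds for the degree of a hyperbolic polynomial
when $m\ge3$.

\end{document}
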